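# Counting First Discoveries: Short Proofs of the NOVA Coverage and Cost Theorems

Claude

*Autonomous unpublished manuscript*

## Abstract

How much probability theory does it take to analyze a discovery loop that retrains on its own output? For the NOVA model of Avestimehr, Duffy and Médard, first moments suffice, because each artifact is discovered for the first time at most once. This reduces their almost-sure coverage theorem to one chain of inequalities, with no Borel–Cantelli lemma.

The same count shows that an artifact's discovery probability is within a factor of two of the expectation of its exposure capped at one, however the generator adapts. Summing over artifacts gives the Zipf cost law $R_{\rm cum}(D)=\Theta(c_{\rm gen}D^\alpha)$ without quoting an occupancy theorem. One argument replaces the two original ones, for fixed schedules and for anchored retraining, and applies to arbitrary adaptive generators.

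## 1 Introduction

Does a system that learns from its verified outputs eventually find every valid artifact? How many samples do its first $D$ discoveries cost? Avestimehr, Duffy and Médard [2] answer the first question with their main convergence theorem and the second with their Zipf cost law. A third theorem, on recursive retraining, connects both answers to an explicit update rule.

Their proofs use different tools for the two questions. Coverage rests on the conditional Borel–Cantelli lemma. The cost law rests on a product formula and a quoted occupancy estimate. That formula fails when the generator depends on earlier discoveries, so anchored retraining needs a further argument. We answer both questions by splitting a discovery event according to the trial on which it first occurs.

### 1.1 Overview and Contributions

We prove all three theorems under their original hypotheses. The probabilistic tools are the union bound, the tower property, and termwise expectation of nonnegative series. No cited result is used in a proof.

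**Coverage from disjointness.** The expected exposure that an artifact receives before discovery is at most $N/r_{\min}$. It is therefore finite almost surely, which proves [2, Theorem 1].

**Lock-in and anchoring.** We prove [2, Theorem 3] from its original ratio recursions. A union bound replaces the infinite product, and an invariant inequality replaces the solved recurrence.

**One cost law for all generators.** We prove [2, Theorem 8] without requiring a fixed schedule. The anchored law [2, Corollary 9] becomes a special case.

### 1.2 Related Work

**Conditional Borel–Cantelli lemmas.** Freedman [8] and Chen [7] give alternative proofs of Lévy's lemma, the latter a short elementary one. The lemma has to handle an unbounded number of occurrences. First discoveries are disjoint events, so countable additivity can take its place.

**Sums of conditional probabilities.** The identity between the probability of an event and its expected accumulated hazard is standard in survival analysis [1]. The upper bound in our Lemma 3 is a case of Burkholder's concave-function inequality [5], proved by the usual truncation. Closely related comparisons appear in Hitczenko's work on tangent sequences [9]. These ideas are classical, and our contribution is their use in NOVA.

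**Occupancy and discovery.** For independent samples, the exponent $1/\alpha$ follows from Karlin's work [10]; see also [3]. Boytsov [4] gives a short derivation through the Gamma function, again assuming independence. Vempaty, Varshney and Varshney [11] model discovery as coupon collection from a fixed distribution. The closest work is [2], from which we take the model and the results to be proved.

## 2 Problem Formalization

Let $\mathcal X$ be a countable candidate space and $\mathcal K\subseteq\mathcal X$ the set of valid artifacts. The history $\mathcal F_t$ before iteration $t$ determines a generator distribution $Q_t$ and a retained set $\widehat{\mathcal K}_t$. The *discovered* artifacts are $\mathcal K_t^+=\widehat{\mathcal K}_t\cap\mathcal K$.

**The loop.** Iteration $t=0,1,\dots$ has four steps.

1. **Generate.** Given $\mathcal F_t$, draw $N$ candidates i.i.d. from $Q_t$.
2. **Verify.** Given $\mathcal F_t$, an occurrence of $k\in\mathcal K$ is accepted with probability $r_{t,k}$, and an invalid draw with probability $\delta_t$.
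3. **Accumulate.** Add the accepted candidates to $\widehat{\mathcal K}_t$ to obtain $\widehat{\mathcal K}_{t+1}$.
4. **Retrain.** Choose $Q_{t+1}$ by any rule depending on the history.

Let $Y_{t,i}(k)$ be the event that candidate $i$ of iteration $t$ equals $k$ and is accepted. By definition,

$$
\Pr\big(Y_{t,i}(k)\mid\mathcal F_t\big)=r_{t,k}Q_t(k). \tag{1}
$$

**The canonical retraining rule.** Fix a base distribution $B$ and parameters $\eta>0$ and $\lambda\ge0$. For history-dependent real scores $s_t$, the canonical update is

$$
Q_{t+1}(x)=\frac{Q_t(x)^\rho B(x)^{1-\rho}e^{\gamma s_t(x)}}{Z_t},
\qquad \rho=\frac1{1+\lambda},\quad \gamma=\frac{\eta}{1+\lambda}, \tag{2}
$$

where $Z_t$ normalizes. The factor involving $B$ is absent when $\lambda=0$. Only Theorem 2 and Corollary 5 assume this rule.

We write $u\wedge v=\min\{u,v\}$ and $\operatorname{osc}f=\sup f-\inf f$.

## 3 Coverage and Recursive Feedback

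### 3.1 Conditions for Coverage

**Theorem 1 (Almost-sure coverage).** *Suppose that $\mathcal K$ is finite, that $\widehat{\mathcal K}_0\subseteq\mathcal K$, and that the following hold.*

- **C1.** *$\mathcal K_t^+\subseteq\mathcal K_{t+1}^+$ for every $t$.*
- **C2.** *Whenever $k\in\mathcal K$ is never discovered,*
$$\sum_{t:\,k\notin\mathcal K_t^+}\big(1-(1-Q_t(k))^N\big)=\infty .$$
- **C3.** *For a constant $r_{\min}>0$, we have $r_{t,k}\ge r_{\min}$ whenever $k\in\mathcal K\setminus\mathcal K_t^+$.*
- **C4.** *$\delta_t=0$ for every $t$.*

*Then $\widehat{\mathcal K}_t=\mathcal K_t^+\to\mathcal K$ almost surely.*

The proof, in Appendix A, bounds the expectation of the series in C2 by $N/r_{\min}$ times a sum of probabilities of disjoint events. It needs no independence between verifier decisions.

### 3.2 Retraining and Continued Exposure

We next consider when the rule (2) satisfies C2.

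**Theorem 2 (Lock-in and anchoring).** *Let $Q_t$ follow (2).*

*(i) Let $\lambda=0$. At iteration $t_0$, let $a$ be an accepted artifact and $k$ an undiscovered valid one, both of positive $Q_{t_0}$-mass. Suppose $s_t(a)-s_t(k)\ge\Delta>0$ for $t\ge t_0$ as long as $k$ is undiscovered. Then, as long as $k$ is undiscovered,*

$$
\frac{Q_t(k)}{Q_t(a)}\le R_t:=\frac{Q_{t_0}(k)}{Q_{t_0}(a)}\,e^{-\eta\Delta(t-t_0)} .
$$

*The event that $k$ is never discovered has positive probability, and on it $\sum_{t\ge t_0}NQ_t(k)<\infty$.*

*(ii) Let $\lambda>0$ and $\operatorname{osc}s_t\le L$ for all $t$. Suppose $Q_0$ and $B$ have the same support, on which $C_0=\operatorname{osc}\log(Q_0/B)$ is finite. With $C=\max\{C_0,\eta L/\lambda\}$,*

$$
e^{-C}B(x)\le Q_t(x)\le e^{C}B(x)\qquad\text{for all }t\text{ and }x .
$$

The proof is in Appendix B.

**Remark 1 (Anchored coverage).** In case (ii), if $B$ is positive on $\mathcal K$, the terms of each series in C2 are bounded away from zero. Thus C2 holds, and the remaining hypotheses of Theorem 1 give coverage. This is [2, Corollary 4].

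## 4 Discovery Rate and Cost

### 4.1 From Exposure to Discoveries

We now count discoveries up to a horizon $T$. As in [2], take $r_{t,k}=r_t$ and $\mathcal K_0^+=\varnothing$, and assume that the $N$ candidate–verdict pairs of iteration $t$ are independent given $\mathcal F_t$. We allow $Q_t$ and $r_t$ to depend arbitrarily on $\mathcal F_t$. Define

$$
D_T=|\mathcal K_T^+|,\qquad
\Lambda_{T,k}=\sum_{t<T}Nr_tQ_t(k),\qquad
E_T=\sum_{k\in\mathcal K}\Lambda_{T,k},\qquad
\overline q_T(k)=\frac{\Lambda_{T,k}}{E_T}.
$$

**Assumption 1 (Zipf exposure before saturation).** There are constants $\alpha>1$ and $c_1,c_2>0$ such that, at each horizon considered, almost surely $1\le E_T^{1/\alpha}\le|\mathcal K|$ and some enumeration $k_1,k_2,\dots$ of $\mathcal K$ satisfies

$$
c_1j^{-\alpha}\le\overline q_T(k_j)\le c_2j^{-\alpha}\qquad\text{for all }j .
$$

The enumeration may depend on $T$ and on the history.

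**Remark 2 (Scope of the assumption).** The condition $E_T^{1/\alpha}\le|\mathcal K|$ includes the pre-saturation regime of [2] and is vacuous for infinite $\mathcal K$. A positive lower bound on $E_T$ is implicit in the asymptotic statement there, since $\mathbb E D_T\le\mathbb E E_T$. If the Zipf bounds hold for the decreasing enumeration only from a fixed rank $j_0$ onward, they hold at every rank with constants $c_1j_0^{-\alpha}$ and $\max\{c_2,j_0^\alpha\}$.

**Lemma 3 (First success).** *Let $\mathcal G_0\subseteq\dots\subseteq\mathcal G_m$ be $\sigma$-algebras. For $0\le n<m$, let $A_n\in\mathcal G_{n+1}$ and $p_n=\Pr(A_n\mid\mathcal G_n)$. Put $A=\bigcup_nA_n$ and $\Lambda=\sum_np_n$. Then*

$$
\tfrac12\,\mathbb E[1\wedge\Lambda]\le\Pr(A)\le2\,\mathbb E[1\wedge\Lambda].
$$

*Proof.* Let $H=\sum_np_n\mathbf 1\{\text{no }A_\ell\text{ with }\ell<n\text{ occurs}\}$. Splitting $A$ by its first success gives $\Pr(A)=\mathbb EH$. Outside $A$ we have $H=\Lambda$, so $1\wedge\Lambda\le\mathbf 1_A+H$ everywhere. Taking expectations proves the lower bound.

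For the upper bound, let $W_n=\{p_0+\dots+p_n\le1\}\in\mathcal G_n$. Every $W_n$ occurs when $\Lambda\le1$, so

$$
\Pr(A)\le\Pr(\Lambda>1)+\sum_n\Pr(A_n\cap W_n)
=\mathbb E\Big[\mathbf 1\{\Lambda>1\}+\sum_np_n\mathbf 1_{W_n}\Big].
$$

Each of the two terms in brackets is at most $1\wedge\Lambda$. ∎

**Theorem 4 (Zipf rate and cost for any generator).** *Under Assumption 1,*

$$
\frac{c_1}{4}\,\mathbb E\big[E_T^{1/\alpha}\big]\le\mathbb E D_T\le\frac{2\alpha\,c_2^{1/\alpha}}{\alpha-1}\,\mathbb E\big[E_T^{1/\alpha}\big]. \tag{3}
$$

*In particular, $\mathbb E D_T=\Theta(E_T^{1/\alpha})$ for a fixed schedule $(Q_t,r_t)$.*

*If also $Q_t(\mathcal K)\ge m_{\min}>0$ and $r_t\ge r_{\min}>0$ for $t<T$, then $E_T=\Theta(NT)$ and $\mathbb E D_T=\Theta((NT)^{1/\alpha})$. At cost $c_{\rm gen}$ per candidate, the cost of $D=\mathbb E D_T$ expected discoveries is*

$$
R_{\rm cum}(D)=c_{\rm gen}NT=\Theta(c_{\rm gen}D^\alpha).
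$$

*Proof.* Fix $k$ and apply Lemma 3 to the $NT$ events $Y_{t,i}(k)$ in time order. The past of trial $(t,i)$ is generated by $\mathcal F_t$ and the earlier pairs in its batch. By (1) and independence within the batch, its conditional success probability is $r_tQ_t(k)$. Thus $\Lambda=\Lambda_{T,k}$ and $A=\{k\in\mathcal K_T^+\}$. Summing over $k$ shows that $\mathbb E D_T$ is within a factor of two of $\mathbb E\sum_k(1\wedge\Lambda_{T,k})$.

We bound this sum on each history. Note that $c_1\le\overline q_T(k_1)\le1$. Each rank $j\le E_T^{1/\alpha}$ therefore contributes at least $c_1$, and there are at least $\frac12E_T^{1/\alpha}$ such ranks. Comparing with an integral for the upper bound,

$$
\frac{c_1}2E_T^{1/\alpha}\le\sum_k(1\wedge\Lambda_{T,k})
\le\int_0^\infty\big(1\wedge c_2E_Tx^{-\alpha}\big)\,dx
=\frac{\alpha}{\alpha-1}(c_2E_T)^{1/\alpha}.
$$

This proves (3). The additional hypotheses give $r_{\min}m_{\min}NT\le E_T\le NT$. Hence $D=\Theta((NT)^{1/\alpha})$, that is, $NT=\Theta(D^\alpha)$. ∎

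**Remark 3 (Why adaptivity causes no difficulty).** The obstacle identified in [2] is that discovering $k$ changes its later exposure. The lower bound in Lemma 3 ignores that exposure, because the indicator $\mathbf 1_A$ already pays for $1\wedge\Lambda$. The upper bound stops counting when exposure passes one. Neither step conditions on a future generator.

### 4.2 Anchored Retraining as a Special Case

**Corollary 5 (Anchored rate and cost).** *In the setting of Section 4.1, assume the hypotheses of Theorem 2(ii), with $r_t\ge r_{\min}>0$ and $B(\mathcal K)>0$. Put $B_{\mathcal K}(k)=B(k)/B(\mathcal K)$. On every history,*

$$
e^{-2C}B_{\mathcal K}(k)\le\overline q_T(k)\le e^{2C}B_{\mathcal K}(k).
$$

*If $B_{\mathcal K}(k_j)\asymp j^{-\alpha}$ with $\alpha>1$, then before saturation $\mathbb E D_T=\Theta((NT)^{1/\alpha})$ and $R_{\rm cum}(D)=\Theta(c_{\rm gen}D^\alpha)$.*

The proof, in Appendix B, only checks the hypotheses of Theorem 4.

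## 5 Conclusions, Limitations, and Future Directions

Coverage and discovery cost in NOVA both follow from counting first discoveries. This removes the conditional Borel–Cantelli lemma, the quoted occupancy estimate, and the separate probabilistic analysis of anchored retraining. It also extends the cost law to every adaptive generator with Zipf cumulative exposure.

**Limitations.** Our changes to the proof of Theorem 2 are minor. As in [2], cost means the budget at which the expected number of discoveries is $D$, rather than the expected time of the $D$-th discovery. We have not optimized constants or revisited the results on contamination and human guidance.

**Future directions.** Which adaptive generators make $D_T$ concentrate around its mean? What replaces (3) when verifier decisions within a batch are strongly correlated?

## Appendix A: Coverage Proof

*Proof of Theorem 1.* Fix $k\in\mathcal K$. The events $\{k\notin\mathcal K_t^+\}\cap Y_{t,1}(k)$, $t\ge0$, are disjoint, since each puts $k$ into the retained set and C1 keeps it there. Add their probabilities using (1), then apply C3 and $1-(1-q)^N\le Nq$:

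$$
1\ \ge\ \mathbb E\sum_{t:\,k\notin\mathcal K_t^+}r_{t,k}Q_t(k)
\ \ge\ \frac{r_{\min}}{N}\,\mathbb E\sum_{t:\,k\notin\mathcal K_t^+}\big(1-(1-Q_t(k))^N\big).
$$

The last series is thus finite almost surely, so by C2, $k$ is discovered almost surely. Since $\mathcal K$ is finite, C1 gives $\mathcal K_t^+=\mathcal K$ for all large $t$, almost surely. By C4, almost surely no invalid candidate is ever accepted, so $\widehat{\mathcal K}_t=\mathcal K_t^+$ for all $t$. ∎

## Appendix B: Feedback Proofs

*Proof of Theorem 2.*

**Unanchored feedback.** Condition on $\mathcal F_{t_0}$, so that $R_t$ is deterministic. While $k$ is undiscovered, each update multiplies $Q_t(k)/Q_t(a)$ by at most $e^{-\eta\Delta}$. This gives the ratio bound, hence $Q_t(k)\le R_t$ and the summability claim.

Choose $t_1\ge t_0$ with $N\sum_{t\ge t_1}R_t\le\frac12$. The update keeps $Q_t(a)$ positive, so with positive probability all candidates in iterations $t_0,\dots,t_1-1$ equal $a$. Hence $U=\{k\notin\mathcal K_{t_1}^+\}$ has positive probability. A union bound over the trial of first discovery gives

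$$
\Pr(k\text{ is ever discovered}\mid U)
\le\sum_{t\ge t_1}\mathbb E\big[NQ_t(k)\mathbf 1\{k\notin\mathcal K_t^+\}\mid U\big]\le\tfrac12 .
$$

So $k$ is never discovered with probability at least $\Pr(U)/2>0$.

**Anchored feedback.** The update preserves the common support. For $x,y$ in it, put

$$
X_t=\frac{Q_t(x)B(y)}{Q_t(y)B(x)}.
$$

We have $X_0\le e^C$. If $X_t\le e^C$, then (2) and $\eta L\le\lambda C$ give

$$
X_{t+1}=X_t^\rho\,e^{\gamma(s_t(x)-s_t(y))}\le e^{(C+\eta L)/(1+\lambda)}\le e^C .
$$

Thus $Q_t(x)B(y)\le e^CQ_t(y)B(x)$ for all $t$. Summing over $y$ gives the upper bound, and summing over $x$ gives the lower bound. ∎

Both ratio recursions are from [2]. Similar density-ratio bounds occur in KL-regularized policy optimization, for example in [6, Lemma C.1].

*Proof of Corollary 5.* By Theorem 2(ii), $Q_t(k)$ and $Q_t(\mathcal K)$ are within a factor $e^C$ of $B(k)$ and $B(\mathcal K)$, respectively. So $Q_t(k)/Q_t(\mathcal K)$ is within a factor $e^{2C}$ of $B_{\mathcal K}(k)$. The same holds for $\overline q_T(k)$, which averages these ratios with weights $Nr_tQ_t(\mathcal K)/E_T$.

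The Zipf bounds therefore pass from $B_{\mathcal K}$ to $\overline q_T$, and $Q_t(\mathcal K)\ge m_{\min}:=e^{-C}B(\mathcal K)$. Theorem 4 now applies throughout the pre-saturation range $(r_{\min}m_{\min})^{-1}\le NT\le|\mathcal K|^\alpha$. ∎
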